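# A polynomial-time approximation scheme for Tikhonov regularized correction of absolute value equations under Gaussian noise of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract** The Tikhonov regularized correction of an absolute value equation (AVE) $Ax-|x|=b$ is a nonsmooth, nonconvex fractional program. We show that noise in the matrix makes it possible to approximate its global minimum. Let $A=\bar A+sG$, where $\bar A$ and $b$ are arbitrary polynomially scaled data and $G$ is an $n\times n$ standard Gaussian matrix. Fix $s\in(0,1]$, $\varepsilon>0$ and a positive regularization parameter. With probability at least $0.99$, a randomized proximal method then finds a value within a factor $1+\varepsilon$ of the global minimum, using one singular value decomposition and $n^{2+o(1)}$ further arithmetic operations. Neither solvability nor a condition on the singular values is assumed. The unregularized problem is covered with an additional additive error. The cost depends on the noise as $\exp(O(s^{-2}))$. The method also applies to any nonexpansive nonlinearity given by an oracle, and for that class this dependence is optimal. For the absolute value itself, no polynomial-time approximation scheme exists at noise $s=n^{-\gamma}$, for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

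**Keywords** Absolute value equation, Optimal correction, Tikhonov regularization, Global optimization, Smoothed analysis.

**Mathematics Subject Classifications (2020)** 90C26, 90C32, 68Q25, 60B20

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x$ such that
$$g(x):=Ax-|x|-b=0,\tag{1.1}$$
where $|\cdot|$ acts on each component. It is equivalent to the linear complementarity problem, and deciding its solvability is NP-hard [12]. Most of the theory assumes a condition that forces a unique solution, such as $\|A^{-1}\|<1$ [13]. The survey [8] describes these conditions and the associated methods.

Errors in the data can make (1.1) infeasible. The correction problem seeks a small change $(E,r)$ for which $(A+E)x-|x|=b+r$ is solvable. Minimizing $\|E\|_F^2+\|r\|^2+\lambda\|x\|^2$ and eliminating $(E,r)$ gives [10, 4]
$$\min_x\ F_\lambda(x):=\frac{\|Ax-|x|-b\|^2}{1+\|x\|^2}+\lambda\|x\|^2.\tag{1.2}$$
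The correction is recovered as $r=g(x)/(1+\|x\|^2)$ and $E=-rx^T$. A generalized Newton method for (1.2) appears in [7], and a norm-constrained variant is studied in [14]. Chen and Han [4] study the convergence of the proximal gradient method to a critical point. A critical point, however, need not give a nearly smallest correction. Global methods are available when the absolute value is absent [2]. To our knowledge, no polynomial-time guarantee of near-optimality is known for (1.2) outside special classes of matrices.

This paper shows that the errors which motivate the model can also make it tractable. We use the perturbation model of smoothed analysis [19]:
$$A=\bar A+sG,\qquad 0<s\le1,\tag{1.3}$$
where $\bar A$ and $b\ne0$ are arbitrary and $G$ has independent $\mathcal N(0,1)$ entries. (If $b=0$, then $x=0$ is optimal.) The algorithm sees $A$ but not $\bar A$.

Let $\varepsilon,\delta,\zeta\in(0,1/2)$, and let $N\ge100$ bound $n$, $\|\bar A\|$, $\|b\|$ and the reciprocals of $\|b\|,s,\varepsilon,\delta,\zeta$. Our main result, Theorem 4.2, finds with probability at least $1-\delta$, for every $\lambda\ge\zeta$, a point $x$ with
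$$F_\lambda(x)\le(1+\varepsilon)\min F_\lambda .$$
For $0\le\lambda<\zeta$ there is an additional additive error $\zeta$. The cost is one singular value decomposition (SVD) and
$$n^2\exp\Big\{\big(\varepsilon^{-1}\log\zeta^{-1}\big)^{C}\big(s^{-2}+\log^2(\delta^{-1}\log N)\big)\Big\}\tag{1.4}$$
further operations, where $C$ is an absolute constant. For fixed $\varepsilon,\delta,\zeta$ and $N=n^{O(1)}$, this is $n^{2+o(1)}$ when $s$ is fixed, and it is polynomial when $s\ge1/\sqrt{\log n}$. Section 5 shows that polynomial time cannot be extended to $s=n^{-\gamma}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Noise of fixed size does not restore the condition $\|A^{-1}\|<1$. For $\bar A=0$, the number of singular values below one is of order $\sqrt n/s$ [20], so enumeration over the corresponding subspace is not polynomial. Our analysis shows that increments of $|x|$ along suitable proximal trajectories have very little weight on the left singular vectors with small singular values. This remains true when the trajectory is steered towards a global minimizer, although the minimizer depends on all of $G$. An unsteered trajectory then imitates the steered one with a probability that is almost independent of $n$.

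The closest smoothed result we know is that of Attias et al. [1]. They compute approximate fixed points of Lipschitz maps under random affine perturbations with entries of order $n^{-1/2}$, in time exponential in $n$. Several of our tools have earlier sources. Removing one Gaussian row is standard; see [18]. Estimates for clusters of small singular values go back to Szarek [20]. Conditioning a Gaussian matrix on past iterates is due to Bolthausen [3]. Lee and Sidford [11] add noise with covariance proportional to $(A^TA)^{-1}$ to hide dependence in a linear solver, and Russo and Zou [17] bound the effect of an adaptive choice by the information it uses.

Section 2 collects preliminaries and proves a growth estimate for the singular values. Section 3 presents the method and its probabilistic analysis. Section 4 proves the global guarantees, Section 5 gives lower bounds, and Section 6 concludes.

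## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1\le\dots\le\sigma_n$ for the singular values of $A$. They are positive almost surely. A number is *dyadic* if it is an integer power of two. The letter $C$ denotes positive absolute constants that may change from line to line. Upper bounds count real arithmetic operations and Gaussian samples.

### 2.1 Some definitions and basic results

**Definition 2.1 (Proximal norm and effective dimension)** For $\rho>0$, let
$$\|w\|_\rho^2:=\min_y\{\|w-Ay\|^2+\rho^2\|y\|^2\}=\rho^2w^T(AA^T+\rho^2I)^{-1}w,$$
$$d(\rho):=\sum_{i=1}^n\frac{\rho^2}{\sigma_i^2+\rho^2}+\frac{\rho^2}{s^2}.$$

Both quantities are nondecreasing in $\rho$, and
$$\|w\|_\rho\le\|w\|\le\sqrt{1+\|A\|^2/\rho^2}\,\|w\|_\rho,\qquad \|Ay\|_\rho\le\rho\|y\|,\qquad d(2\rho)\le4d(\rho).\tag{2.1}$$

**Lemma 2.1 (Two Gaussian estimates)** *Let $z$ be a standard Gaussian vector.*

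(i) *If $f\ge0$ is a polynomial of degree at most $2\ell$ and $\mathcal B$ is an event, then $\mathbb E[\sqrt{f(z)}\,1_{\mathcal B}]\le27^\ell\,\mathbb P(\mathcal B)^{1/2}\,\mathbb E\sqrt{f(z)}$.*

(ii) *If $\|B\|\le1$ and $\|B\|_F^2\ge2k$, then $\mathbb P(\|v+Bz\|^2\le c^2k)\le e^{k/2}c^{2k}$ for every vector $v$ and every $c>0$.*

*Proof* (i) Gaussian hypercontractivity gives $\|f\|_{L^4}\le3^\ell\|f\|_{L^2}$ [9, Theorem 5.10]. Hölder's inequality gives $\|f\|_{L^2}\le\|f\|_{L^{1/2}}^{1/7}\|f\|_{L^4}^{6/7}$. Hence $\mathbb Ef\le\|f\|_{L^2}\le3^{6\ell}(\mathbb E\sqrt f)^2$, and the Cauchy–Schwarz inequality finishes the proof.

(ii) By Markov's inequality and Gaussian integration, the probability is at most
$$e^{k/2}\,\mathbb Ee^{-\|v+Bz\|^2/(2c^2)}\le e^{k/2}\det(I+c^{-2}B^TB)^{-1/2}.$$
Now use $1+c^{-2}t\ge(1+c^{-2})^t$ for $t\in[0,1]$. ∎

### 2.2 Growth of the effective dimension

The next lemma excludes a long gap after a cluster of small singular values, uniformly in $\bar A$, $s$ and $n$.

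**Lemma 2.2 (Growth)** *There is an absolute dyadic constant $\Lambda\ge8$ such that, for every $\rho>0$ and every integer $k\ge1$,*
$$\mathbb P\big(d(\rho)\ge2k,\ d(\Lambda\rho)\le8k\big)\le e^{-k}.$$

*Proof* In this proof the singular values are listed in uniformly random order. The Jacobian of the real SVD is $\prod_{i<j}|\sigma_i^2-\sigma_j^2|$ [5]. Their joint density on $(0,\infty)^n$ is therefore proportional to
$$\mathcal I(\sigma)\,e^{-\|\sigma\|^2/(2s^2)}\prod_{i<j}|\sigma_i^2-\sigma_j^2|,\qquad \mathcal I(\sigma):=\mathbb E\exp\big(s^{-2}\langle\bar A,U\operatorname{diag}(\sigma)V^T\rangle\big),$$
where $U,V$ are independent Haar orthogonal matrices. The function $\mathcal I$ is convex and is even in each coordinate. Thus it is nondecreasing in each coordinate on $[0,\infty)^n$.

Put $\tau=\Lambda\rho$. If $\sigma_i>4\rho$, the $i$th term of $d(\rho)$ is at most $\Lambda^{-2}+1/16\le1/8$ times the $i$th term of $d(\tau)$. The same holds for the term $\rho^2/s^2$. On the event in the lemma these terms sum to at most $k$, so at least $k$ singular values are at most $4\rho$.

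For a set $J$ of $k$ indices, let $\mathcal E_J$ be the event
$$\sum_{i\notin J}\frac{\tau^2}{\sigma_i^2+\tau^2}+\frac{\tau^2}{s^2}\le8k.\tag{2.2}$$
Write $t_j=\sigma_j/\tau$ for $j\in J$, and define
$$\mathcal X_J=\mathcal E_J\cap\{t\in[0,4/\Lambda]^k\},\qquad \mathcal Y_J=\mathcal E_J\cap\{t\in[1/2,1]^k\}.$$
The event in the lemma is contained in $\bigcup_J\mathcal X_J$.

Fix $(\sigma_i)_{i\notin J}$ satisfying (2.2). The conditional density of $t$ is proportional to $\mathcal Ie^{\Psi}$, where
$$\Psi(t)=\sum_{j<j'}\log|t_j^2-t_{j'}^2|+\sum_{j\in J}\sum_{i\notin J}\log\frac{|\sigma_i^2-\tau^2t_j^2|}{\sigma_i^2+\tau^2}-\frac{\tau^2\|t\|^2}{2s^2}.$$
On $[0,4/\Lambda]^k$ we have $\Psi\le k(k-1)\log(4/\Lambda)$. Moreover, for every $y\ge0$,
$$\int_{1/2}^1\log\frac{|y^2-t^2|}{y^2+1}\,dt\ge-\frac{C}{y^2+1}.$$
For $y\le2$ this follows from the integrability of the logarithm, and for $y>2$ from $y^2-t^2\ge y^2-1$. By (2.2), the average of $\Psi$ over $[1/2,1]^k$ is thus at least $-Ck^2$. Jensen's inequality and the monotonicity of $\mathcal I$ give
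$$\mathbb P(\mathcal X_J)\le(4/\Lambda)^{k^2}e^{Ck^2}\,\mathbb P(\mathcal Y_J).$$

On $\mathcal Y_J$ at most $17k$ singular values are at most $\tau$, and they include those indexed by $J$. Hence at most $2^{17k}$ of the events $\mathcal Y_J$ occur together. It follows that $\sum_J\mathbb P(\mathcal X_J)\le(C/\Lambda)^{k^2}$, and we take $\Lambda$ large. ∎

## 3 A randomized proximal method and its analysis

Let $0<\varepsilon\le1/100$, $0<\delta<1/2$, and let $m\ge1$ be an integer. Assume that
$$N\ge\max\{n,\|\bar A\|,\|b\|,\|b\|^{-1},s^{-1},\varepsilon^{-1},\delta^{-1},2^m\}.\tag{3.1}$$
Let $K$ be the least even integer with
$$K\ge(m/\varepsilon)^{C_0}s^{-2}+C_0\log(\delta^{-1}\log N).$$
The absolute constant $C_0$ is chosen after all other constants in the proof of Theorem 4.1. Put
$$T=m+\lceil8\log_2N\rceil,\qquad H=144mK/\varepsilon^2.$$

Let $\rho_*$ be the least dyadic number with $d(\rho_*)\ge K$. By (2.1), $d(\rho_*)<4K$, and so $\rho_*\le2s\sqrt K$.

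The method tries a target norm $R$ and a target residual $u$. Let $\mathcal P$ be the set of pairs $(R,u)$ of integer powers of $1+\varepsilon$ with
$$N^{-4}\le R\le2N^8,\qquad 2^{1-m}\le u/(\rho_*R)\le N^{12}.$$
Each pair falls into one of two cases.

- **Case I:** $u\le\varepsilon\rho_*R$. Set $\rho_0=\rho_*$ and $p=m$.
- **Case II:** $u>\varepsilon\rho_*R$. Let $\rho_0$ be the least dyadic number with $\rho_0\ge u/(\varepsilon R)$, and set $p=1$.

In both cases $\rho_0\ge\rho_*$ and $u/\rho_0\le\varepsilon R$. The proximal parameters are
$$\rho_j=\rho_0\quad(j<p),\qquad\rho_j=2\rho_{j-1}\quad(p\le j\le T).\tag{3.2}$$
Put $\beta_j=2^{-j}\rho_0R+u$. Let $t_j=5\beta_j$ for $j<m$ in Case I, and $t_j=u/(j+1)^2$ otherwise. The noise level $\eta_j$ is the dyadic number with
$$\frac{\varepsilon t_j}{6\sqrt{d(\rho_j)}}<\eta_j\le\frac{\varepsilon t_j}{3\sqrt{d(\rho_j)}}.\tag{3.3}$$
Finally, define
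$$\Phi_j(x)=\|Ax-|x^j|-b\|^2+\rho_j^2\|x-x^j\|^2,\qquad W_j=A^TA+\rho_j^2I.$$
Note that $\min\Phi_j=\|g(x^j)\|_{\rho_j}^2$.

---

**Algorithm 1:** Randomized proximal method for (1.2).

**Input:** $A,b,s,\varepsilon,\delta,m,N$.

1. Compute an SVD of $A$ and the number $\rho_*$. Set $\mathcal L=\{0\}$.
2. For each $(R,u)\in\mathcal P$, perform $\lceil4Ke^H\rceil$ independent runs as follows.
   - Set $x^0=0$.
   - For $j=0,\dots,T-1$, set $x^{j+1}=\mu^j+\xi^j$, where $\xi^j\sim\mathcal N(0,\eta_j^2W_j^{-1})$ and $\mu^j=\arg\min\Phi_j$. The one exception is $j=0$ in Case II. There $\mu^0$ minimizes $\|Ax-b\|$, to additive accuracy $\varepsilon u$, over the shell $\big|\|x\|-R\big|\le3\varepsilon R$.
   - Add $x^T$ to $\mathcal L$.
3. For a given $\lambda$, return a minimizer of $F_\lambda$ over $\mathcal L$.

---

Given the SVD, a proximal step costs $O(n^2)$ operations. The shell problem is solved either by $A^{-1}b$ or on one of the two boundary spheres. The latter are trust region subproblems [15], which take $O(n\log(NK))$ operations in the singular basis by bisection.

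We work on the event
$$\mathcal G=\{\sigma_1\ge N^{-4},\ \|A\|\le N^2-1\}.$$
If $\sigma_1<t$, some row of $A$ lies within $\sqrt n\,t$ of the span of the others. Hence $\mathbb P(\sigma_1<t)\le n^{3/2}t/s$. Together with $\mathbb E\|G\|_F^2=n^2$, this gives $\mathbb P(\mathcal G)\ge1-\delta/2$. On $\mathcal G$ we have $d(\rho)\le N^{10}\rho^2$, so $\rho_*\ge N^{-5}$ and $\rho_T\ge N^3$.

Let $S=\lceil C_1\log^2(NK)\rceil$ for a large absolute constant $C_1$, and let $\mathcal D=\{2^i:i\in\mathbb Z,\ |i|\le S\}$. On $\mathcal G$, all the parameters $\rho_j,\eta_j$ of Algorithm 1 lie in $\mathcal D$. For any given absolute constant $C$, a sufficiently large $C_0$ ensures
$$(S/\varepsilon)^Ce^{-K/2}\le\delta/2,\qquad|\mathcal D|\le e^K.\tag{3.4}$$

### 3.1 Chains and a change of measure

The analysis also uses trajectories whose means depend on $A$ in ways that we cannot compute.

**Definition 3.1 (Chain)** A *chain* is a random sequence with $x^0=0$ and $x^{j+1}=\mu^j+\xi^j$ for $j<T$. Here $(\mu^j,\rho_j,\eta_j)\in\mathbb R^n\times\mathcal D^2$ is any Borel function of $(A,x^0,\dots,x^j)$. Given these variables, $\xi^j\sim\mathcal N(0,\eta_j^2W_j^{-1})$. The *cost* and the *nonlinear increment* of step $j$ are
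$$h_j=\Phi_j(\mu^j)/\eta_j^2,\qquad w^j=|x^{j+1}|-|x^j|.$$

We compare the transition density $q_j$ of a chain with
$$\tilde q_j(x)=(2\pi\eta_j^2)^{-n/2}(\det W_j)^{1/2}\exp\big(-\Phi_j(x)/(2\eta_j^2)\big).$$
Since $\min\Phi_j\ge0$, this function is at most the density of $\mathcal N(\arg\min\Phi_j,\eta_j^2W_j^{-1})$. In particular, its integral is at most one. Let $\nu_\ell$ be the measure obtained from the joint law of $A$ and the chain by replacing $q_j$ with $\tilde q_j$ for $j<\ell$.

**Lemma 3.1 (Change of measure)** *If $\sum_{j<\ell}h_j\le k$ on an event $\mathcal B$, then $\mathbb P(\mathcal B)^2\le e^k\nu_\ell(\mathcal B)$. The same holds for each fixed $A$.*

*Proof* Let $\hat x=\arg\min\Phi_j$. Expanding the quadratic gives
$$\frac{q_j(x^{j+1})}{\tilde q_j(x^{j+1})}=\exp\Big(\frac{h_j}2+\frac{(\mu^j-\hat x)^TW_j\xi^j}{\eta_j^2}\Big).$$
Given $A$ and the past, the last term is a centered Gaussian with variance $(\Phi_j(\mu^j)-\Phi_j(\hat x))/\eta_j^2\le h_j$. The ratio therefore has conditional expectation at most $e^{h_j}$.

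Let $Z$ be the product of these ratios over $j<\ell$. Successive conditioning gives $\mathbb E[Z\exp(-\sum_{j<\ell}h_j)]\le1$. Hence
$$\mathbb P(\mathcal B)^2\le\mathbb E[Z1_{\mathcal B}]\,\mathbb E[Z^{-1}1_{\mathcal B}]\le e^k\nu_\ell(\mathcal B).\qquad∎$$

### 3.2 Smallness of the nonlinear increments

The following estimate is the core of the paper.

**Lemma 3.2** *Fix a chain, a number $\rho>0$, and integers $1\le\ell\le T$ and $k\ge\ell K$. With probability at least $1-e^{-k}$, the following implication holds:*
$$\sum_{j<\ell}h_j\le k\ \text{ and }\ d(\rho)\ge4k\quad\Longrightarrow\quad\|w^{\ell-1}\|_\rho\le\frac{10^4\rho}{s\sqrt k}\,\|w^{\ell-1}\|.$$

*Proof* Put $c=10^{-4}$. Let $\mathcal B'$ be the event that $d(\rho)\ge4k$ and the conclusion fails. By Lemma 3.1, it suffices to show that $\nu_\ell(\mathcal B')\le e^{-3k}$.

There are at most $|\mathcal D|^{2\ell}\le e^{2k}$ sequences $(\rho_j,\eta_j)_{j<\ell}$. Fix one. Let $\nu$ be the measure on $(A,x^1,\dots,x^\ell)$ formed from the law of $A$ and the kernels $\tilde q_j$ with these fixed parameters. It has mass at most one, and $\nu_\ell(\mathcal B')$ is at most the sum of $\nu(\mathcal B')$ over all sequences.

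Fix $x^1,\dots,x^\ell$ with $w^{\ell-1}\ne0$, and put $w=w^{\ell-1}/\|w^{\ell-1}\|$. Write
$$A=A'+wa^T,\qquad A'=(I-ww^T)A,\qquad a=A^Tw.$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{x^1,\dots,x^\ell\}^\perp$. Under (1.3), the variables $A'$, $(I-\Pi)a$ and $\Pi a$ are independent. Fix the first two as well.

The values $\Phi_j(x^{j+1})$ do not depend on $\Pi a$. Since $A^TA=A'^TA'+aa^T$,
$$\det W_j=\det(A'^TA'+\rho_j^2I)\big(1+a^T(A'^TA'+\rho_j^2I)^{-1}a\big).$$
Thus the conditional law of $\Pi a$ under $\nu$ is a Gaussian law with covariance $s^2\Pi$, reweighted by the square root of a positive polynomial of degree at most $2\ell$.

Let $Q=\rho^2(A'^TA'+\rho^2I)^{-1}$. The Schur complement formula gives
$$\|w\|_\rho^2=\frac{\rho^2}{\rho^2+a^TQa}.$$
On $\mathcal B'$ we therefore have $\rho^2+a^TQa<c^2s^2k$. Since $A'^TA'\preceq A^TA$, we also have $\operatorname{tr}Q\ge d(\rho)-\rho^2/s^2\ge3k$ there. We may thus assume that the fixed matrix $A'$ satisfies $\operatorname{tr}Q\ge3k$.

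The matrix $B=Q^{1/2}\Pi$ then has $\|B\|\le1$ and $\|B\|_F^2\ge3k-\ell\ge2k$. By the two parts of Lemma 2.1, the conditional probability of $\mathcal B'$ is at most $27^ke^{k/4}c^k$. Integrating and summing gives
$$\nu_\ell(\mathcal B')\le(27e^{9/4}c)^k\le e^{-3k}.\qquad∎$$

Put $L_j=160(j+1)^4\varepsilon^{-4}$.

**Lemma 3.3 (Regularity)** *There are deterministic numbers $\kappa_j\ge0$ with $\sum_j\kappa_j\le\varepsilon^2/30$ and the following property. For any chain, outside an event of probability at most $\delta_0:=S^Ce^{-K/2}$, if $A\in\mathcal G$ and the $\rho_j$ follow (3.2), then for all $j<T$:*

(i) $\rho_j\|\xi^j\|\le3\eta_j\sqrt{d(\rho_j)}$;

(ii) *if $h_i\le L_id(\rho_i)$ for all $i\le j$, then $\|w^j\|_{\rho_{j+1}}\le\kappa_j\rho_j\|x^{j+1}-x^j\|$.*

*Proof* The conditional covariance of $\rho_j\xi^j/\eta_j$ has norm at most one and trace at most $d(\rho_j)$. By Gaussian concentration, (i) fails at step $j$ with conditional probability at most $e^{-2d(\rho_j)}\le e^{-2K}$.

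Exclude the events of Lemma 2.2 for all $k\ge K/2$ and all dyadic $\rho\ge N^{-5}$. Exclude the failure events of Lemma 3.2 for all $\ell\le T$, all $k\ge\ell K$ and the same $\rho$. Both kinds of event are empty when $\rho>s\sqrt{8k}$. Hence the total excluded probability is at most $S^Ce^{-K/2}$. Taking $k=\lfloor d(\rho)/2\rfloor$ in Lemma 2.2, we obtain
$$d(\Lambda\rho)\ge2d(\rho)\quad\text{for all dyadic }\rho\ge\rho_*.\tag{3.5}$$

Assume the hypothesis of (ii). Put $k=\lceil(j+1)L_jd(\rho_j)\rceil$, so that $\sum_{i\le j}h_i\le k$ and $k\ge(j+1)K$. Let $v$ be the least integer with $2^v\ge8(j+1)L_j$, and let $\rho=\Lambda^v\rho_j$. Then $\rho\ge\rho_{j+1}$, and $d(\rho)\ge4k$ by (3.5). Lemma 3.2 and the inequality $\|w^j\|\le\|x^{j+1}-x^j\|$ give
$$\|w^j\|_{\rho_{j+1}}\le\frac{((j+1)/\varepsilon)^C}{s\sqrt{d(\rho_j)}}\,\rho_j\|x^{j+1}-x^j\|.$$
By (3.2) and (3.5), $d(\rho_j)\ge K\,2^{\lfloor\max\{j-m,0\}/\log_2\Lambda\rfloor}$. Define $\kappa_j$ by inserting this lower bound in the fraction above. Then $\sum_j\kappa_j\le(m/\varepsilon)^C/(s\sqrt K)$, which is at most $\varepsilon^2/30$ for large $C_0$. ∎

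We call a realization of a chain *regular* if (i) and (ii) hold for all $j<T$.

## 4 Global optimality analysis

Call $(R,u)\in\mathcal P$ *attainable* if some $x^*$ satisfies
$$(1-\varepsilon)R\le\|x^*\|\le R,\qquad\|g(x^*)\|\le u.\tag{4.1}$$
Call a run *successful* if
$$\big|\|x^T\|-R\big|\le6\varepsilon R,\qquad\|g(x^T)\|\le(1+24\varepsilon)u.\tag{4.2}$$

In Sections 4.1 and 4.2 we fix $(R,u)$ and consider those $A\in\mathcal G$ for which this pair belongs to $\mathcal P$ and is attainable. The set (4.1) is compact and has a closed graph in $A$, so we may select $x^*=x^*(A)$ measurably. For other $A$, the chains below are defined arbitrarily.

### 4.1 The guided chain

The *guided chain* uses (3.2) and moves the proximal center to $x^*$:
$$\mu^j=\arg\min_x\{\|Ax-|x^j|-b\|^2+\rho_j^2\|x-x^*\|^2\}.\tag{4.3}$$
Put
$$a_j=\rho_j\|x^j-x^*\|,\qquad e_j=\big\||x^*|-|x^j|\big\|_{\rho_j},\qquad V_j=\max\{a_j+e_j+u,\ 5\beta_j\}.$$
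Its noise level $\eta_j$ is given by (3.3) with $V_j$ in place of $t_j$. If this number is outside $\mathcal D$, it is replaced by the nearest element of $\mathcal D$.

**Lemma 4.1 (Tracking)** *A regular realization of the guided chain satisfies $a_j\le3\beta_j$ for $j\le T$. For $j<T$, it satisfies*
$$e_j\le0.3\varepsilon^2\beta_j,\qquad V_j=5\beta_j,\qquad h_j\le36d(\rho_j)/\varepsilon^2,$$
*and $\eta_j$ is not replaced.*

*Proof* The minimum in (4.3) equals $\big\|g(x^*)+|x^*|-|x^j|\big\|_{\rho_j}^2$. Hence
$$\|A\mu^j-|x^j|-b\|^2+\rho_j^2\|\mu^j-x^*\|^2\le(e_j+u)^2.\tag{4.4}$$
The triangle inequality gives $\Phi_j(\mu^j)\le V_j^2$. If $\eta_j$ is not replaced, then $h_j\le36d(\rho_j)/\varepsilon^2$ and $\rho_j\|\xi^j\|\le\varepsilon V_j$, so that
$$a_{j+1}\le2(e_j+u+\varepsilon V_j).\tag{4.5}$$
Since $e_{j+1}\le a_{j+1}/\rho_{j+1}\le N^5a_{j+1}$, this implies $V_{j+1}\le N^6V_j$. Also $V_j\ge u\ge N^{-C}$, both $V_0$ and $d(\rho_j)$ are at most $(NK)^C$, and $T\le C\log N$. By induction no $\eta_j$ is replaced, provided that $C_1$ is large. In particular, Lemma 3.3 (ii) applies at every step.

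We now bound the error at time $j$ by later increments. Let $\alpha_j=\max_{j\le i\le T}a_i$. We have
$$|x^*|-|x^j|=\sum_{i=j}^{T-1}w^i+|x^*|-|x^T|.$$
The monotonicity of the proximal norm and $\rho_T\ge N^3$ give
$$e_j\le\sum_{i=j}^{T-1}\kappa_i(a_i+a_{i+1})+\frac{a_T}{\rho_T}\le\frac{\varepsilon^2}{10}\alpha_j.\tag{4.6}$$
Insert (4.6) and $V_j\le a_j+e_j+u+5\beta_j$ into (4.5). The resulting bound is nonincreasing in $j$, so
$$\alpha_{j+1}\le0.03\alpha_j+2.02u+0.1\beta_j.$$
Because $\alpha_0=\max\{a_0,\alpha_1\}$ and $a_0\le\beta_0$, this gives $\alpha_0\le3\beta_0$. Using $\beta_j\le2\beta_{j+1}$ and $u\le\beta_{j+1}$, induction gives $\alpha_j\le3\beta_j$ for all $j$. The remaining claims follow from (4.6). ∎

### 4.2 Success probability of a run

For any chain,
$$g(x^{j+1})=(A\mu^j-|x^j|-b)+A\xi^j-w^j.$$
Put $y_j=\|g(x^j)\|_{\rho_j}$. Consider a regular realization whose costs through step $j$ satisfy the hypothesis of Lemma 3.3 (ii), and for which $\eta_j$ satisfies (3.3). By (2.1),
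$$y_{j+1}\le\|A\mu^j-|x^j|-b\|+2\varepsilon t_j+\kappa_j\rho_j\|x^{j+1}-x^j\|.\tag{4.7}$$

**Lemma 4.2 (Completion)** *Suppose that a chain follows Algorithm 1 from step $p$ on. A regular realization is successful if $h_j\le L_jd(\rho_j)$ for $j<p$ and*
$$y_p\le(1+21\varepsilon)u,\qquad\big|\|x^p\|-R\big|\le4\varepsilon R.\tag{4.8}$$

*Proof* For $j\ge p$ we have $\Phi_j(\mu^j)=y_j^2$. Thus
$$\|A\mu^j-|x^j|-b\|\le y_j,\qquad\rho_j\|x^{j+1}-x^j\|\le y_j+\varepsilon t_j.$$
As long as $y_j\le2u$, (3.3) gives $h_j\le L_jd(\rho_j)$, and (4.7) gives
$$y_{j+1}\le(1+\kappa_j)(y_j+2\varepsilon t_j).$$
Since $\sum_{j\ge p}t_j\le0.65u$, induction yields
$$y_j\le e^{\varepsilon^2/30}(1+22.3\varepsilon)u\le(1+23\varepsilon)u\qquad(p\le j\le T).$$
Consequently $\|x^T-x^p\|\le\sum_{j\ge p}2u/\rho_j\le2\varepsilon R$. Finally, $\rho_T\ge\|A\|/\varepsilon$, so (2.1) gives $\|g(x^T)\|\le\sqrt{1+\varepsilon^2}\,y_T$. This proves (4.2). ∎

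**Lemma 4.3** *The probability that $A\in\mathcal G$, that the fixed pair $(R,u)$ belongs to $\mathcal P$ and is attainable, and that none of its runs is successful, is at most $6\delta_0+e^{-K}$.*

*Proof* *Case I.* Consider the hybrid chain that shares its first $m$ steps with the guided chain and then follows Algorithm 1. Suppose that both chains are regular.

The definition of $\mathcal P$ gives $\beta_{m-1}\le2u$. By Lemma 4.1, $a_{m-1},a_m\le6u$ and $e_{m-1}\le0.6\varepsilon^2u$. Equations (4.4) and (4.7) yield
$$y_m\le(1+0.6\varepsilon^2)u+20\varepsilon u+0.4\varepsilon^2u\le(1+21\varepsilon)u.$$
Also $\|x^m-x^*\|\le6u/(2\rho_0)\le3\varepsilon R$. Thus (4.8) holds, and the hybrid chain is successful.

Let $\mathcal S$ be the event that the hybrid chain is successful, that its first $m$ noise levels equal those of Algorithm 1, and that $\sum_{j<m}h_j\le H$. By Lemma 4.1 and $d(\rho_*)<4K$, this event holds whenever both chains are regular. Markov's inequality gives $\mathbb P(\mathcal S\mid A)\ge1/2$ for all $A$ under consideration, apart from a set of probability at most $4\delta_0$.

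For such an $A$, Lemma 3.1 shows that $\mathcal S$ has $\nu_m$-measure at least $e^{-H}/4$. On $\mathcal S$, the first $m$ transition densities of Algorithm 1 dominate $\tilde q_j$, and its later transitions agree with those of the hybrid chain. Each run therefore succeeds with conditional probability at least $e^{-H}/4$. All runs fail with conditional probability at most $e^{-K}$.

*Case II.* Suppose that the guided chain and the first run of Algorithm 1 are both regular. This excludes probability at most $2\delta_0$.

Here $\rho_0R\le2u/\varepsilon$. Since $x^0=0$, Lemma 4.1 gives $\big\||x^*|\big\|_{\rho_0}=e_0\le\varepsilon u$. Hence $\|Ax^*-b\|_{\rho_0}\le(1+\varepsilon)u$. By Definition 2.1, there is an $x'$ with
$$\|Ax'-b\|\le(1+\varepsilon)u,\qquad\|x'-x^*\|\le(1+\varepsilon)u/\rho_0\le2\varepsilon R.$$
This point lies in the shell, so the first mean of the run satisfies $\|A\mu^0-b\|\le(1+2\varepsilon)u$.

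It follows that $\Phi_0(\mu^0)\le4.3u^2/\varepsilon^2$. As $t_0=u$, this gives $h_0\le L_0d(\rho_0)$. Moreover $\|\xi^0\|\le\varepsilon u/\rho_0\le\varepsilon^2R$, and (4.7) gives $y_1\le(1+5\varepsilon)u$. Thus (4.8) holds, and the run is successful by Lemma 4.2. ∎

### 4.3 Global guarantees for Algorithm 1

The first theorem shows that $\mathcal L$ approximates the whole trade-off between norm and residual.

**Theorem 4.1** *Assume (1.3) and (3.1), with $\varepsilon\le1/100$. Algorithm 1 uses one SVD and $n^2\exp(CmK/\varepsilon^2)$ further operations. With probability at least $1-\delta$, both of the following hold.*

(i) *For every $x^*$ with $N^{-4}\le\|x^*\|\le N^8$, there is an $x\in\mathcal L$ with*
$$\big|\|x\|-\|x^*\|\big|\le8\varepsilon\|x^*\|,\qquad\|g(x)\|\le(1+26\varepsilon)\|g(x^*)\|+2^{2-m}\rho_*\|x^*\|.$$

(ii) *For every $x^*\in\mathbb R^n$, there is an $x\in\mathcal L$ such that, for all $\lambda\ge0$,*
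$$\sqrt{F_\lambda(x)}\le(1+C\varepsilon)\sqrt{F_\lambda(x^*)}+C\,2^{-m}\rho_*\min\{1,\|x^*\|\}.\tag{4.9}$$

*Proof* The operation count follows from (3.4) and the number of runs. On $\mathcal G$, the set $\mathcal P$ lies in a deterministic set of at most $(S/\varepsilon)^C$ pairs. By Lemma 4.3 and (3.4), with probability at least $1-\delta$, the event $\mathcal G$ holds and every attainable pair has a successful run.

(i) Let $R$ be the least power of $1+\varepsilon$ with $R\ge\|x^*\|$. Let $u$ be the least such power with $u\ge\max\{\|g(x^*)\|,2^{1-m}\rho_*R\}$. Since $\|g(x^*)\|\le(N^2+N^5)R$ and $\rho_*\ge N^{-5}$, this pair belongs to $\mathcal P$. It is attainable, and (4.2) gives (i).

(ii) For $x^*$ in the range of (i), (4.9) follows from (i) and the triangle inequality. If $\|x^*\|<N^{-4}$, then $\|g(x^*)\|\ge\|b\|-N^{-2}\ge(1-\varepsilon)\|b\|$, and we take $x=0$.

If $\|x^*\|>N^8$, put $t=N^8/\|x^*\|$. Then $g(tx^*)=tg(x^*)-(1-t)b$, and so
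$$\sqrt{F_\lambda(tx^*)}\le\sqrt{F_\lambda(x^*)}+N^{-7}\le\sqrt{F_\lambda(x^*)}+2^{-m}\rho_*.$$
Apply (4.9) to $tx^*$. ∎

**Theorem 4.2 (Approximation scheme)** *Assume (1.3). Let $\varepsilon,\delta,\zeta\in(0,1/2)$, and let $N\ge100$ be a given bound on $n$, $\|\bar A\|$, $\|b\|$ and the reciprocals of $\|b\|,s,\varepsilon,\delta,\zeta$. With suitable parameters, Algorithm 1 uses one SVD and at most (1.4) further operations. With probability at least $1-\delta$ over $G$ and its own randomness, it produces a list $\mathcal L$ with*
$$\min_{x\in\mathcal L}F_\lambda(x)\le(1+\varepsilon)\min_{x\in\mathbb R^n}F_\lambda(x)\qquad\text{for all }\lambda\ge\zeta,$$
$$\min_{x\in\mathcal L}F_\lambda(x)\le(1+\varepsilon)\inf_{x\in\mathbb R^n}F_\lambda(x)+\zeta\qquad\text{for all }\lambda\ge0.$$

*Proof* Put $\omega=\log(\delta^{-1}\log N)$. Apply Theorem 4.1 with accuracy $\varepsilon'=\varepsilon/C_2$, with
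$$m=\Big\lceil C_3\log\frac{2+s^2\omega}{\varepsilon\zeta}\Big\rceil,$$
and with $N$ replaced by a fixed power of $N$ so that (3.1) holds. Choose first $C_2$ and then $C_3$ large. Since $\rho_*\le2s\sqrt K$, we have $2^{-m}\rho_*\le\varepsilon'\sqrt\zeta$.

The last term of (4.9) is therefore at most $C\varepsilon'\sqrt\zeta$. For $\lambda\ge\zeta$, it is also at most $C\varepsilon'\sqrt\lambda\,\|x^*\|\le C\varepsilon'\sqrt{F_\lambda(x^*)}$. Squaring and taking the infimum over $x^*$ proves both inequalities. Finally,
$$mK/\varepsilon'^2\le(\varepsilon^{-1}\log\zeta^{-1})^Cs^{-2}(1+s^2\omega)^2,$$
which gives (1.4) because $s\le1$. ∎

**Remark 4.1** The additive error in (4.9) adapts to the instance. If $2K\le n$, then $d(\sigma_{2K})\ge K$, so $\rho_*<2\sigma_{2K}$. For $\bar A=0$ and $K\ll n$, the latter is typically of order $sK/\sqrt n$ [20]. Noise in $b$ that is independent of $G$ is covered by conditioning on $b$.

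**Remark 4.2** Apart from the last step of Theorem 4.1 (ii), we used only that $|\cdot|$ is $1$-Lipschitz and vanishes at zero. That step is unnecessary for $\lambda\ge\zeta$, since a minimizer then satisfies $\lambda\|x^*\|^2\le\|b\|^2$. The first conclusion of Theorem 4.2 thus holds for $Ax-\varphi(x)=b$, where $\varphi$ is any fixed $1$-Lipschitz map with $\varphi(0)=0$. Each step evaluates $\varphi$ once.

## 5 Lower bounds

Both bounds use the following observation. Replacing $A$ by $A+E$ changes $\sqrt{F_\lambda(x)}$ by at most $\|E\|$, for every $x$. We also use the standard estimate $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$.

### 5.1 Nonexpansive maps

A hidden-bump argument, in the style of [16], shows that the exponent $s^{-2}$ is optimal for the class in Remark 4.2.

**Theorem 5.1** *Fix $\lambda>0$ and $0<\varepsilon<1/(9\lambda)$. There is a $c>0$ such that the following holds for all small $s$, in some dimension $n=\Theta(s^{-2})$. Suppose that an algorithm accesses $\varphi$ only through evaluations, and that under (1.3) it finds a $(1+\varepsilon)$-approximate minimizer with probability at least $2/3$, for all $\bar A$, $b$ and every $\varphi$ as in Remark 4.2. Then it needs at least $\exp(c/s^2)$ evaluations in the worst case.*

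*Proof* Fix a unit vector $z$, and let $v$ be uniform on the unit sphere. Take
$$\bar A=0,\qquad b=-\sqrt\lambda\,z,\qquad\varphi(x)=\tfrac23\max\{\langle x,v\rangle-\|x\|/2,\,0\}\,z.$$
First ignore the noise. Outside the cone $\{\langle x,v\rangle>\|x\|/2\}$, the objective equals $\lambda/(1+\|x\|^2)+\lambda\|x\|^2\ge\lambda$. Its global minimum is at most
$$\min_{t\ge0}\{(\sqrt\lambda-t/3)^2+\lambda t^2\}=\frac{\lambda}{1+1/(9\lambda)}.$$
Let $n=\lfloor c'/s^2\rfloor$, with $c'=c'(\lambda,\varepsilon)$ small. When $\|G\|\le3\sqrt n$, every $(1+\varepsilon)$-approximate minimizer of the perturbed problem lies in the cone.

All evaluations return zero until the cone is hit. A point independent of $v$ lies in the cone with probability at most $e^{-n/8}$. With $q$ evaluations, the success probability is therefore at most $(q+1)e^{-n/8}+e^{-n/2}$. ∎

### 5.2 Absolute value equations with small noise

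Here algorithms are randomized Turing machines that read $A$ to polynomial precision.

**Theorem 5.2** *For every rational $\lambda>0$ there is an $\varepsilon>0$ with the following property. Let $\gamma>0$ and $s=n^{-\gamma}$. Suppose that a polynomial-time algorithm finds a $(1+\varepsilon)$-approximate minimizer of (1.2) under (1.3) with probability at least $2/3$, whenever $\|\bar A\|$, $\|b\|$ and $\|b\|^{-1}$ are at most $n^2$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof* Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs five times. By [6], there is a $\gamma_0>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

*A gap instance.* Encode truth values by $\pm1$. For each clause, add two new sign variables, and require their sum with the three literals to equal one. This gives a system $B\chi=\mathbf1$ in $v$ sign variables, where $v$ is at most three times the number of clauses. Every row and column of $B$ has at most five nonzero entries, so $\|B\|\le5$. The system is solvable in the satisfiable case. In the other case, $\|B\chi-\mathbf1\|^2\ge\gamma_0v$ for all sign vectors $\chi$.

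By taking disjoint copies of the formula, we may assume that $v$ is a square. Let $R$ be a small rational constant depending on $\lambda$, and put $h=R/\sqrt v$ and $\theta=\lambda(1+\lambda)$. Define an AVE $(A_0,b_0)$ in the unknown $x=(y,z,z')$ by its residual
$$g(x)=\big((1+\lambda)h\mathbf1-|y|,\ \ By-h\mathbf1-|z|,\ \ -By+h\mathbf1-|z'|\big).$$
In the satisfiable case, the point $(h\chi,0,0)$ has value at most $\theta R^2$.

In the other case, let $\chi$ be a sign vector of $y$. Then $h\|B\chi-\mathbf1\|\le\|By-h\mathbf1\|+5\big\||y|-h\mathbf1\big\|$. Completing the square gives
$$\|g(x)\|^2+\lambda\|x\|^2\ge\theta R^2+\big\||y|-h\mathbf1\big\|^2+\|By-h\mathbf1\|^2\ge(\theta+\gamma_0/26)R^2.$$
Also $\|x\|=O(R+\|g(x)\|)$, with a constant depending only on $\lambda$. If $\|g(x)\|^2\le R$, the denominator in (1.2) is $1+O(R)$. Otherwise $F_\lambda(x)\ge R/(1+O(R))$. For small $R$, the minimum is therefore at least $(\theta+\gamma_0/30)R^2$.

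*Padding.* Let $k$ be the dimension of this AVE. Put $n=k^{\lceil1/\gamma\rceil+1}$, $\bar A=\operatorname{diag}(A_0,n^2I)$ and $b=(b_0,0)$. Partition $x=(x_1,x_2)$ and $G$ accordingly. With probability $1-o(1)$, we have $s\|G_{11}\|=o(1)$ and $\|G\|\le3\sqrt n$.

For a bounded $x_1$, the contraction principle solves the second block of equations exactly, with $\|x_2\|=O(n^{-3/2})$. Conversely, if $F_\lambda(x)=O(1)$, the second block forces $\|x_2\|=O(n^{-3/2})\sqrt{1+\|x\|^2}$. In both situations the term $sG_{12}x_2$ changes $\sqrt{F_\lambda}$ by $o(1)$.

Thus the perturbed minimum is at most $\theta R^2+o(1)$ in the satisfiable case, and at least $(\theta+\gamma_0/30)R^2-o(1)$ in the other. Any $\varepsilon<\gamma_0/(30\theta)$ separates the two. ∎

## 6 Conclusion

Under entrywise Gaussian noise of any fixed size, and for polynomially scaled data, the Tikhonov regularized correction of an AVE can be approximated globally within any fixed relative error in polynomial time. The same holds down to noise $1/\sqrt{\log n}$. It fails at noise $n^{-\gamma}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

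The result is a complexity bound with large constants, and we make no claim about practical speed. The guarantee is probabilistic and comes with no certificate for an individual instance. For fixed $s$ and $\varepsilon$, an inverse-polynomial $\zeta$ requires quasi-polynomial time in our bound. Whether this can be made polynomial, and whether non-Gaussian noise has the same effect, remain open.
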